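# The Curse of Nesting: Complexity of the Approximate Belief Update in a Fixed Interactive POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

The difficulty of interactive POMDPs (I-POMDPs) is usually attributed to large state spaces and long planning horizons. We remove both causes by fixing a finite two-agent world and a look ahead horizon, and ask how hard it is to approximate the belief after $t$ observations. We assume that modeled agents either use a logit rule or best respond with a fixed margin between their two best actions. At nesting level 1 the problem takes polynomial time. On observations drawn from the model, the interactive particle filter needs only polynomially many particles there, with no mixing assumption. At level 2 the model can simulate any probabilistic Turing machine step for step. Consequently, efficient average-case filters exist for all such level 2 models if and only if auxiliary-input one-way functions do not exist. In the worst case, level $l\ge2$ is complete for $\Sigma^p_{l-1}$ under randomized Turing reductions, and the problem is PSPACE-complete when $l$ is given in unary. The lower bounds hold for best responders who look one step ahead and know the initial state. The cryptographic lower bound also holds for logit agents at every fixed temperature.

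## 1. Introduction

An agent in a finitely nested I-POMDP (Gmytrasiewicz & Doshi, 2005) predicts another agent by ascribing beliefs to it, including beliefs about beliefs, down to a fixed level. Before it can plan, it must keep this hierarchy up to date. Doshi and Gmytrasiewicz (2009) introduced the *interactive particle filter* (I-PF) for this purpose. They identified two obstacles, the curse of dimensionality and the curse of history, and treated nesting as a contributor to the first.

Their analysis repeatedly meets a boundary between singly and multiply nested beliefs. They give a general representation of level 1 beliefs but not of level 2 beliefs, and their error bound stops at level 1. They ask whether deeper levels could do with fewer particles, and they doubt that nesting can be folded into an ordinary POMDP. This leaves open whether the boundary belongs to their method or to the problem.

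In this article we show that it belongs to the problem, and we determine the cost of each further level. We fix the states, actions, observations and look ahead horizon, so that the only growing input is the agent's history. We require the modeled agents to be *robust*: they use a logit rule, or they best respond with a fixed margin. Thus no difficulty comes from resolving near ties. The task is to estimate the joint distribution of the physical state and the other agent's next action. Table 1 summarizes the results.

| Level | Observations drawn from the model | Worst-case observations |
|---|---|---|
| $1$ | polynomial, using the I-PF | deterministic polynomial |
| $2$ | polynomial iff auxiliary-input one-way functions do not exist | NP |
| fixed $l\ge3$ | polynomial iff NP $\subseteq$ BPP | $\Sigma^p_{l-1}$ |
| $l$ given in unary | PSPACE | PSPACE |

*Table 1: Complexity of the approximate belief update. "Polynomial" means polynomial in each fixed robust world. A class name means that the problem is hard for that class in one such world, and is solvable in all of them in randomized polynomial time with an oracle for the class.*

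The lower bounds come from one construction. A level 0 belief can hold a counter, as the listener's belief does in the tiger problem. A level 1 belief is a distribution over values of that counter, and we show that it can hold the tapes of a Turing machine. A level 2 belief is then a distribution over the machine's configurations.

If one-way functions exist, this gives a finite world in which a level 2 agent almost always knows which of two actions is right, while no efficient algorithm with the same observations does noticeably better than chance. Polynomially many particles cannot avoid this, however they are divided among the levels. Neither can any other efficient representation of nested beliefs.

Section 2 reviews related work and Section 3 defines the problem. Section 4 treats level 1. Section 5 gives the construction, which we apply to level 2 in Section 6 and to deeper levels in Section 7. Section 8 discusses limitations. The appendices extend the lower bounds to a common initial state and to logit agents.

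## 2. Related Work

Solving an I-POMDP is PSPACE-hard because POMDP planning is (Papadimitriou & Tsitsiklis, 1987; Gmytrasiewicz & Doshi, 2005). That argument uses a growing model and horizon and does not involve nesting. The hardness of approximate inference in Bayesian networks also uses a growing model (Dagum & Luby, 1993). Undecidability proofs for POMDPs use a probabilistic automaton to check a computation supplied in the action sequence (Madani, Hanks, & Condon, 2003). In our construction the model performs the computation itself and can hide it from the agent. This is what makes an average-case lower bound possible.

The closest hardness result is that of Hązła, Jadbabaie, Mossel, and Rahimian (2019). They prove that approximating Bayesian opinions in a network is $\Sigma^p_k$-hard after $2k$ rounds and PSPACE-hard in general. Section 7 borrows their pattern of one observer per quantifier. Their network grows with the formula, whereas we have two agents in one fixed world.

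For fixed finite environments, van der Meyden (1998) showed that non-probabilistic knowledge of any bounded depth can be updated efficiently, although common knowledge is intractable. Our results show that probabilistic belief departs from this picture at level 2. Van de Pol, van Rooij, and Szymanik (2018) found that the order of reasoning is not a source of intractability in a model based on dynamic epistemic logic. In our setting it determines the complexity.

General convergence bounds for particle filters have constants that may grow exponentially with time (Crisan & Doucet, 2002). Better bounds use mixing or filter stability (Del Moral & Guionnet, 2001; van Handel, 2009), linear dynamics (Du et al., 2021), or a bound on the likelihood ratio of whole trajectories (Lim et al., 2023). We need none of these at level 1. We use instead the fact that Bayes updates do not expand Hilbert's projective metric (Birkhoff, 1957; Atar & Zeitouni, 1997). Our proof also places the true state among the particles, an idea familiar from conditional particle filters (Andrieu, Doucet, & Holenstein, 2010).

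The link between inverting functions and predicting efficiently samplable processes is due to Impagliazzo and Luby (1989) and Impagliazzo and Levin (1990). Our contribution is that a fixed finite I-POMDP has this full generality, beginning at level 2.

## 3. Background: Nested Models and the Tracking Problem

### 3.1 Worlds and Levels

A *world* consists of finite sets $S,A,\Omega$ of states, actions and observations, a transition function $T$, observation functions $O_i,O_j$, and rewards $R_i,R_j$ with values in $[0,1]$. It also specifies a horizon $H$, a discount factor, and a response rule $\sigma:\mathbb R^A\to\Delta(A)$. Each agent has a prior on $S$ for each level $k$, and this prior is the same for all large $k$. All given numbers are rational. We write $a$ for an agent's own action and $u$ for the other agent's action.

A history is a sequence $h=(a_0,o_1,\dots,a_{t-1},o_t)$. In an agent's *level $k$ model*, the initial state is drawn from its level $k$ prior and its own actions are taken as given. States follow $T$. The two observations are drawn independently from $O_i$ and $O_j$, given the joint action and the new state. If $k=0$, the other agent acts uniformly at random. If $k\ge1$, the other agent applies its level $k-1$ policy to its own history.

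A history is *possible* if its observations have positive probability in this model. For such a history, let $Q_k(h,a)$ be the largest expected discounted reward of an $H$-step plan that begins with $a$. The level $k$ policy is $\pi_k(\cdot\mid h)=\sigma(Q_k(h,\cdot))$, and it is uniform at impossible histories. A possible history is *reachable* if each of its actions has positive probability under $\pi_k$.

This is a finitely nested I-POMDP in which an agent begins with one model of the other and then becomes uncertain about the other's observations and actions. As in the I-PF, the other's model is solved again at every step.

**Definition 1 (Robust world).** *A world is* logit *if $\sigma(q)(a)\propto e^{\lambda q(a)}$ for a rational $\lambda>0$. It is* strict *if $\sigma$ chooses uniformly among the best actions and there is $\kappa>0$ such that, at every reachable history, one action leads all others by at least $\kappa$. It is* robust *if it is logit or strict. When studying level $l$, we require strictness only at the levels below $l$.*

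In a robust world there are constants $L,\eta_0>0$ with the following property. If $h$ is reachable and $\|q-Q_k(h,\cdot)\|_\infty\le\eta\le\eta_0$, then

$$e^{-L\eta}\,\pi_k(a\mid h)\le\sigma(q)(a)\le e^{L\eta}\,\pi_k(a\mid h)\quad\text{for all }a.\tag{1}$$

For a logit world take $L=2\lambda$, and for a strict world take $\eta_0=\kappa/3$. Logit probabilities are bounded away from zero, so rounding them to $O(\log(1/\eta))$ bits only changes $L$.

### 3.2 Tracking

For agent $i$ at level $l$, let

$$p_t(s,u)=\Pr(s_t=s,\ u_t=u\mid h).$$

This is the part of the interactive belief that determines $i$'s expected immediate rewards. We write $\|\cdot\|$ for total variation distance.

**Definition 2 (Tracker).** *A tracker receives $h$ and $1/\epsilon$ in unary and returns a distribution $\hat p_t$. It is a* worst-case tracker *if, for every possible $h$, it achieves $\|\hat p_t-p_t\|\le\epsilon$ with probability at least $2/3$. It is an* average-case tracker *if $E\|\hat p_t-p_t\|\le\epsilon$ for every action sequence, when the observations are drawn from $i$'s model.*

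Repetition and medians turn a worst-case tracker into an average-case tracker. Throughout, constants and degrees of polynomials may depend on the world.

The upper bounds share one observation. At level $k\ge1$, both $p_t(s,u)$ and the value of each $H$-step plan have the form

$$\sum_z w(z)f(z)\Big/\sum_z w(z).\tag{2}$$

Here $z$ ranges over joint trajectories of length at most $t+H$ that agree with $h$ and the plan, and $f(z)\in[0,H]$ is easy to compute. The weight $w(z)$ is a product of entries of the prior, $T$, $O_i$ and $O_j$, and at most $t+H$ values of $\pi_{k-1}$. The number of plans is constant.

**Lemma 1.** *Replace $\pi_{k-1}$ by a function that agrees with it at impossible histories and is within a factor $e^{\pm\eta}$ of it at reachable histories. Then every $w(z)$ changes by a factor within $e^{\pm(t+H)\eta}$.*

*Proof.* Read the factors of $w(z)$ in temporal order. Up to and including the first zero factor, the other agent's history is reachable or impossible. Hence the first zero factor stays zero. If there is no zero factor, each policy factor changes by at most $e^{\pm\eta}$. □

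## 4. Singly Nested Beliefs

Agent $j$'s level 0 belief is updated by $b\mapsto bB_{u,o}/\|bB_{u,o}\|_1$, where $B_{u,o}$ is a nonnegative matrix with row sums at most one. If the product vanishes, we give the belief an absorbing value $\bot$. Let $\beta$ be the least positive entry of these matrices and of $j$'s prior. After $r$ updates, every positive entry of the belief is at least $\beta^{r+1}$.

For vectors with the same support, Hilbert's metric is

$$d_H(b,b')=\log\max_s\frac{b(s)}{b'(s)}+\log\max_s\frac{b'(s)}{b(s)},$$

where $s$ ranges over the support. We set $d_H(\bot,\bot)=0$.

An update does not increase $d_H$, since nonnegative matrices preserve inequalities of the form $\alpha b'\le b\le\alpha'b'$. For beliefs we also have $b'\ge e^{-d_H(b,b')}b$, so $\|b-b'\|\le d_H(b,b')$. Each level 0 action value is a maximum of linear functions with coefficients in $[0,H]$, and therefore changes by at most $Hd_H(b,b')$. By (1), there is a constant $L'\ge1$ such that, for every reachable belief $b$,

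$$\|\pi_0(\cdot\mid b)-\pi_0(\cdot\mid b')\|\le L'd_H(b,b').\tag{3}$$

**Proposition 1.** *In a robust world, a deterministic algorithm running in time polynomial in $t$ and $1/\epsilon$ decides whether a level 1 history is possible. If it is, the algorithm computes $p_t$ and $Q_1$ to within $\epsilon$.*

*Proof.* Put $n=t+H$. After each update of $j$'s belief, round its positive entries down to integer powers of $1+\eta$. Use the normalized rounded vector for $j$'s next action and update. Each rounding moves the vector by at most $\eta$ in $d_H$, so it stays within $n\eta$ of the exact belief. In particular its support is exact, and only $O((n/\eta)^{|S|})$ rounded vectors occur.

Take $\eta$ to be a small constant times $\epsilon/n^2$. By (1) and Lemma 1, all weights in (2) change by a factor within $e^{\pm LHn^2\eta}$. The modified sums can be computed by forward recursion over pairs consisting of a physical state and a rounded vector. □

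The I-PF does not use such a grid, but a grid is useful for analyzing it. Fix $i$'s actions and put $x_r=(s_r,b_r,u_r,s_{r+1})$, where $b_r$ is $j$'s belief. This is a Markov chain. Its kernel $G_r$ draws $j$'s observation, updates $j$'s belief, and draws the next action and state. The distribution of $i$'s observation $o_{r+1}$ is determined by $x_r$.

At level 1, the propagated particles $\xi_r$ of the I-PF are $N$ conditionally independent draws from a distribution $\mu_r$. Here $\mu_0$ is the law of $x_0$, and

$$\mu_{r+1}\propto\sum_{x\in\xi_r}O_i(o_{r+1}\mid x)\,G_r(x,\cdot).$$

The original algorithm enumerates $j$'s observations, weights them by $O_j$, and resamples, which gives the same distribution. If all weights vanish, we use equal weights. The estimate $\hat p_t$ is the empirical distribution of $(s_t,u_t)$ in $\xi_t$.

**Theorem 1.** *In a robust world, the level 1 I-PF is an average-case tracker with $N=O(t^{3|S|+2}/\epsilon^{|S|+2})$ particles, for $t\ge1$.*

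*Proof.* Fix $\eta\in(0,1]$. Put two values of $x_r$ in the same *cell* if they have the same discrete coordinates, the same support of $b_r$, and the same values $\lfloor\eta^{-1}\log b_r(s)\rfloor$ on that support. Up to time $t$ there are $M=O((t/\eta)^{|S|})$ cells. Beliefs in one cell are within $2\eta$ of each other in $d_H$.

We compare three Markov processes for $(o_{1:r},\xi_r,x_r)$.

- In $P$, the true chain and the filter run as described.
- In $P'$, after $x_r$ and $\xi_r$ are drawn, $x_r$ is replaced by a uniformly chosen particle in its cell, if there is one.
- In $P''$, it is instead replaced by a uniformly chosen member of $\xi_r$.

The next observation and the next value of the chain are generated after the replacement.

First couple $P$ and $P'$. As long as their states, actions and observations agree, give them the same particles. Before the replacement at step $r$, their beliefs are then within $2\eta r$. By (3), the actions $u_r$ can be made equal except with probability $2L'\eta r$. Summing over $r$, the laws of $(o_{1:t},\xi_t,s_t,u_t)$ differ by at most $L'\eta\,t(t+1)$.

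Next suppose that step $r$ has its $P''$ distribution. Given $(o_{1:r},\xi_r)$, the value $x_r$ is uniform on $\xi_r$. By Bayes' rule, given $(o_{1:r+1},\xi_r)$, the unreplaced $x_{r+1}$ has law $\mu_{r+1}$ and is independent of $\xi_{r+1}$.

Let $N_C$ count the new particles in cell $C$. The replacement rule of $P'$ selects each of them with probability $\mu_{r+1}(C)/N_C$. The rule of $P''$ selects each with probability $1/N$. The expected distance between the two outcomes is therefore at most

$$\frac12\sum_C E\left|\mu_{r+1}(C)-\frac{N_C}{N}\right|\le\frac12\sum_C\sqrt{\frac{\mu_{r+1}(C)}{N}}\le\frac12\sqrt{\frac MN}.$$

The same bound holds at step 0. Markov kernels do not increase total variation, so $P'$ and $P''$ differ at step $t$ by at most $\frac12(t+1)\sqrt{M/N}$.

Finally, let $D=\{(s,u):p_t(s,u)>\hat p_t(s,u)\}$, defining $p_t$ arbitrarily at impossible histories. This set is a function of $(o_{1:t},\xi_t)$. The variable $\mathbf 1_D(s_t,u_t)-\hat p_t(D)$ lies in $[-1,1]$ and has mean zero under $P''$. Under $P$ its mean is $E\|\hat p_t-p_t\|$, because the particles and the true chain are independent given the observations. Thus

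$$E\|\hat p_t-p_t\|\le(t+1)\sqrt{M/N}+2L'\eta\,t(t+1).$$

Take $\eta=\epsilon/(4L'(t+1)^2)$ and $N\ge4(t+1)^2M/\epsilon^2$. □

## 5. What Nested Beliefs Can Store

### 5.1 Layers

We build worlds from *layers*. A layer has finitely many states, an initial distribution, a transition function, and a reward function for one agent, its *owner*. Each state carries two symbols. On entry to the state, its *output* is shown to the owner and its *command* is shown to the other agent. We call the other agent's action its *answer*.

Given layers $\Lambda_0,\Lambda_1,\Lambda_2,\Lambda_3=\Lambda_4=\cdots$, form a world containing two copies of each distinct layer, one owned by each agent. An agent's level $k$ prior is the initial distribution of its own copy of $\Lambda_k$. Agents best respond, with $H=1$. When only three layers matter, we repeat the last.

The world also has an absorbing state *stop*, which both agents observe. In that state one designated action earns 1 and all others earn 0. Unspecified rewards are 0, and unassigned transition probability leads to stop.

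A level $k$ agent thus believes that it is watching $\Lambda_k$, and that the other agent takes the commands of $\Lambda_k$ to be outputs of $\Lambda_{k-1}$. Appendix A removes this disagreement between priors. Histories containing stop have margin 1, so we need only examine the others.

### 5.2 Level 0 Holds a Counter

The *counter layer* ignores all actions. It has a fixed hidden sign $y$, uniform on $\{-1,+1\}$. At each step it outputs $0$, $y$ or $-y$ with probabilities $1/2$, $9/20$ and $1/20$. The actions $-1$ and $+1$ earn 1 when they equal $y$. The action $0$ always earns $7/10$.

**Lemma 2.** *With this layer as $\Lambda_0$, every sequence over $\{-1,0,1\}$ is possible at level 0. After a sequence with sum $c$, the best action is $\operatorname{sign}(c)$, with margin at least $1/5$.*

*Proof.* The odds on $y=+1$ are $9^c$. If $c=0$, either guess has value $1/2$. Otherwise the better guess has value at least $9/10$. □

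### 5.3 Level 1 Holds Tapes

Consider $K$ two-way infinite tapes over a finite alphabet $\Gamma$, initially blank. An *instruction* $I=((\gamma_\tau,d_\tau))_{\tau\le K}$ writes $\gamma_\tau$ on tape $\tau$ and then moves its head by $d_\tau\in\{-1,0,1\}$.

We arrange for the level 1 agent to entertain one hypothesis for each visited cell. Under that hypothesis, the physical state holds the cell's symbol, and the other agent's counter holds the head's displacement from the cell. The counter is zero exactly when the cell is being scanned. Each instruction also serves as evidence that shifts the posterior toward the newly scanned cell.

Apart from its output and command, a state of the *tape layer* is a triple $(\tau,\gamma,F)$. Here $\tau\le K$, $\gamma\in\Gamma$ and $F\subseteq\{-1,+1\}$. The set $F$ will list the directions in which the cell has no visited neighbor. Initially $\tau$ is uniform, $\gamma$ is blank, and $F=\{-1,+1\}$.

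Let $\rho=1/5$, and let $\alpha$ be $\rho$ divided by the number of instructions. From $(\tau,\gamma,F)$, on answer $u\in\{-1,0,1\}$, the layer has the transitions in Table 2 for each instruction $I$. They all output $I$, and $d$ denotes $d_\tau$.

| Condition | Next state | Command | Probability |
|---|---|---|---|
| $u\ne0$ | $(\tau,\gamma,F)$ | $d$ | $\alpha\rho^{ud}$ |
| $u=0$ | $(\tau,\gamma_\tau,F\setminus\{d\})$ | $d$ | $\alpha\rho^{\lvert d\rvert}$ |
| $u=0$ and $d\in F$ | $(\tau,\text{blank},\{d\})$ | $0$ | $\alpha$ |

*Table 2: Transitions of the tape layer. The third row applies in addition to the second.*

Each instruction contributes probability at most $\alpha/\rho$, so the total is at most one. The owner's action $(a_1,\dots,a_K)\in\Gamma^K$ earns 1 if $a_\tau=\gamma$, and it does not affect transitions.

**Lemma 3.** *Let $\Lambda_0$ be the counter layer and $\Lambda_1$ the tape layer. Every instruction sequence is possible at level 1. After such a sequence, the best action is the tuple of scanned symbols, with margin at least $1/(3K)$.*

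*Proof.* Execute $I_1,\dots,I_n$ on actual tapes. To a visited cell $v$ of tape $\tau$, associate $(\tau,\gamma,F,c)$. Here $\gamma$ is its content, $F$ lists the directions of its unvisited neighbors, and $c$ is the head position minus $v$.

Consider the joint probability, in the level 1 model, of these $n$ outputs, the state $(\tau,\gamma,F)$, and a command sum $c$. We claim that it equals

$$\alpha^n\rho^{|c|}/K\tag{4}$$

for tuples associated with visited cells, and is zero for all others.

The claim holds for $n=0$. For the inductive step, Lemma 2 gives $u=\operatorname{sign}(c)$.

If $c\ne0$, the cell is not scanned. Its content and $F$ are unchanged, and its displacement becomes $c+d$. Since $|c+d|-|c|=ud$, the first row of Table 2 preserves (4).

If $c=0$, the second row writes the new symbol, updates $F$, and gives displacement $d$ the required factor $\rho^{|d|}$. A new cell is visited exactly when $d\in F$. In that case the third row creates its hypothesis, with a blank symbol and displacement zero. This proves the claim.

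Drop the common factor $\alpha^n/K$. On each tape the scanned cell has weight 1, and all other cells together have weight at most $2\rho/(1-\rho)=1/2$. The total weight is at most $3K/2$. Each wrong coordinate of an action therefore costs at least $(1/2)/(3K/2)=1/(3K)$. The correct tuple earns at least $2/3$, and actions outside $\Gamma^K$ earn nothing. □

### 5.4 Level 2 Holds a Machine

By a *machine* we mean a multitape Turing machine with rational transition probabilities, initially blank tapes, and a possibly random initial control state. At each step it receives one input symbol and prints one output symbol.

**Theorem 2 (Universality).** *For every machine there is a world with $H=1$, strict at levels 0 and 1, with the following property. Regard $i$'s actions as the machine's inputs. For every input sequence, the physical states and $i$'s observations in its level 2 model have exactly the joint law of the machine's control states and outputs.*

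*Proof.* Include the last instruction and output in the control state. Use the counter and tape layers as $\Lambda_0$ and $\Lambda_1$, and let the states of $\Lambda_2$ be the control states. This layer makes the machine's transition, taking the owner's action as the input and the answer as the scanned symbols. It shows the printed symbol to the owner and sends the tape instruction as its command. By Lemma 3 and induction on time, the answer always equals the tuple that the machine would scan. □

**Example.** Let a machine secretly write $n$ random bits and then print them, with its inputs marking the two phases. Suppose the level 2 I-PF is even allowed to update the lower levels exactly. After the first phase its particles hold at most $N$ strings, which are independent of the true string. By time $2n+O(1)$, all weights have vanished except with probability at most $N2^{-n}$. Thus the filter needs exponentially many particles merely to survive.

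A different algorithm would handle this example easily. We next show that, under standard assumptions, no efficient algorithm handles all examples.

## 6. Doubly Nested Beliefs and One-Way Functions

Let INV be the following statement. There is a randomized polynomial time algorithm that, for every Boolean circuit $C$, given $C$ and $C(x)$ for uniform $x$, finds a preimage with probability at least $1/2$. This says that auxiliary-input one-way functions do not exist (Ostrovsky & Wigderson, 1993). It is false if ordinary one-way functions exist.

We use a standard consequence of the reductions of Yao (1982) and Impagliazzo and Luby (1989), which are uniform in the circuit. Under INV, there is an algorithm running in time polynomial in $|C|$ and $1/\eta$ that maps $(C,C(x))$ to $x'$ so that the laws of $(C(x),x')$ and $(C(x),x)$ are within $\eta$.

**Theorem 3.** *If INV holds, every robust world has a polynomial time average-case tracker at level 2. Conversely, there is one strict world with $H=1$ for which such a tracker implies INV. For every rational $\lambda>0$, there is also a logit world with parameter $\lambda$ and $H=1$ for which such a tracker implies INV.*

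*Proof.* Assume INV and fix $i$'s actions. By Proposition 1 and (1), the other agent's level 1 policy can be approximated efficiently. We can therefore construct a circuit of size polynomial in $t$ and $1/\eta$ that uses random bits to simulate $(o_{1:t},s_t,u_t)$ to within $\eta$. Let $C$ output only the observations.

Given the actual observations $o$, apply the inverter and rerun the simulation on the bits it returns. This produces a sample of $(s_t,u_t)$ from some law $q_o$. The joint law of $o$ and this sample is within $3\eta$ of the true joint law. Indeed, we pay $\eta$ to replace the actual observations by simulated ones, $\eta$ for inversion, and $\eta$ to return to the true process.

These two joint laws have the same marginal on $o$, so $E\|q_o-p_t\|\le3\eta$. The empirical distribution of $O(\eta^{-2})$ samples adds expected error at most $\eta$. Take $\eta=\epsilon/4$.

For the converse, apply Theorem 2 to the following machine. It reads a circuit $C$ from its inputs, draws $x\in\{0,1\}^n$, and prints $y=C(x)$. It then prints $x_1,\dots,x_n$, holding each bit in its control state one step before printing it. At all other times it prints a blank. By padding, the printing times are polynomially bounded and depend only on $C$.

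Just before $x_m$ is printed, a tracker estimates $\Pr(x_m=1\mid y,x_1,\dots,x_{m-1})$ with expected error at most $\epsilon$. Given $C$ and $y$, draw $x'_1,\dots,x'_n$ successively from these estimates, placing the earlier bits in the history supplied to the tracker.

Couple this procedure with exact sampling from the conditional probabilities. The first disagreement occurs at any given position with probability at most $\epsilon$. Hence $(y,x')$ is within $n\epsilon$ of $(y,x)$ in law. With $\epsilon=1/(4n)$, we obtain $C(x')=y$ with probability at least $3/4$.

Appendix B gives the simulation for logit agents and completes that case. □

Under the usual cryptographic assumption, even a weak approximation of the optimal decision is out of reach.

**Corollary 1.** *Suppose one-way functions exist. There is a strict world with $H=1$ in which $i$ is rewarded for guessing a hidden bit at polynomially bounded times $t_1<t_2<\cdots$. Under its level 2 model, $i$ guesses correctly at time $t_n$ with probability at least $1-2^{-n}$. Every randomized polynomial time algorithm with the same observations succeeds with probability at most $1/2+n^{-\omega(1)}$.*

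*Proof.* There is a pseudorandom generator $g$ from $n$ to $3n$ bits (Håstad, Impagliazzo, Levin, & Luby, 1999). We apply Theorem 2 to a machine that ignores its inputs and runs Naor's (1991) commitment scheme. In round $n$, padded to a fixed length, it draws a seed $x$, a string $v\in\{0,1\}^{3n}$ and a bit $b$. It prints $v$ and $g(x)\oplus bv$, and holds $b$ in its control state at the end of the round.

At most $2^{2n}$ strings $v$ have the form $g(x)\oplus g(x')$. For every other $v$, the observations determine $b$. On the other hand, replacing $g(x)$ by a uniform string makes the observations independent of $b$. Earlier rounds can be simulated efficiently, so a non-negligible advantage would distinguish the output of $g$ from uniform. □

## 7. Deeper Nesting

### 7.1 Upper Bounds

We use relativized approximate counting (Stockmeyer, 1985; Jerrum, Valiant, & Vazirani, 1986). Suppose a nonnegative integer function is computable in polynomial time with an oracle $Y$. Then its sum over all strings of a given length can be approximated within a factor $1\pm\eta$, with high probability, in randomized time polynomial in the input length and $1/\eta$ with an $\mathrm{NP}^Y$ oracle.

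**Theorem 4.** *In every robust world, worst-case tracking at a fixed level $l\ge1$ takes randomized polynomial time with a $\Sigma^p_{l-1}$ oracle. If $l$ is given in unary, it takes polynomial space. The same bounds hold for approximating $Q_l$, and hence for choosing an $\epsilon$-optimal action.*

*Proof.* We prove by induction that these resources also suffice to decide whether a history is possible. Proposition 1 is the case $l=1$.

Assume the statement at level $k$. There are $2^{O(t+H)}$ histories of length at most $t+H$. After polynomially many repetitions with medians, a single random string makes the level $k$ algorithm correct on all of them with probability at least $9/10$. Fix such a string, and request accuracy equal to a small constant times $\epsilon/(t+H)$.

Applying $\sigma$ gives an approximate policy computable deterministically in polynomial time with a $\Sigma^p_{k-1}$ oracle. By (1) and Lemma 1, using it in (2) changes each ratio by a small multiple of $\epsilon$ and preserves zero sums. After clearing a common denominator, approximate counting estimates both sums with a $\Sigma^p_k$ oracle. It also detects a zero denominator, which identifies impossible histories.

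For the space bound, enumerate the trajectories in (2) and compute the lower level policies recursively. Each level adds at most $H$ to the history length and divides the required accuracy by $O(t+lH)$. Thus all histories and numbers have polynomial length, and the recursion has depth $l$. Level 0 action values are computed exactly. □

### 7.2 One World for All Levels

**Theorem 5.** *There is one world with $H=1$, strict at all levels, in which:*

*(a) for every $l\ge2$, worst-case tracking with $\epsilon=1/3$ is $\Sigma^p_{l-1}$-hard;*

*(b) for every $l\ge3$, average-case tracking with $\epsilon=1/10$ is $\Sigma^p_{l-2}$-hard;*

*(c) both problems are PSPACE-hard when $l$ is given in unary.*

*Proof.* Consider strings over $\{0,1,?,\#\}$. The *first block* of a string is its first maximal run of question marks. A *filling* replaces that block by bits. A string without question marks is its own only filling.

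Let $X_0$ be the polynomial time language of strings $y_1\#\cdots\#y_n\#\langle C\rangle$, with binary parts, such that the circuit $C$ accepts $y_1\cdots y_n$. Define

$$X_k=\{x:\text{some filling of }x\text{ is not in }X_{k-1}\}.$$

A string consisting of $k$ separated blocks of question marks followed by $\langle C\rangle$ belongs to $X_k$ exactly when

$$\exists y_1\,\neg\exists y_2\,\neg\cdots\exists y_k\,\neg C(y_1\cdots y_k).$$

Thus $X_k$ is $\Sigma^p_k$-hard, and membership is PSPACE-hard when $k$ is part of the input (Stockmeyer, 1976).

A *query stream* is a prefix of a string $x$ followed by an end marker and then idle symbols. Say that a level *answers $X$ with delay $\delta$* if the following hold.

- Its possible observation sequences without stop are exactly the query streams.
- Its best action is *wait* until $\delta(|x|)$ idles have appeared. Thereafter it is *yes* if $x\in X$ and *no* otherwise.
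- Its margin is always at least $1/2$.

*The guessing layer.* This layer starts with a hidden flag, which is yes with probability $3/4$ and no otherwise. Until it produces the end marker, it outputs a symbol chosen uniformly from the four letters and the marker. It passes that symbol on as its command, except that a question mark in the first block is passed on as a fresh random bit. At each such question mark, a run with flag no instead goes to stop with probability $1/2$.

After the marker, the layer outputs and passes on idles. At the first answer other than wait, it goes to stop if both the flag and the answer are yes. Otherwise it becomes permanently *done*. The owner earns 1 for waiting while the layer is not done, and 1 for naming the flag once it is done.

Suppose the level below answers $X_{k-1}$ with delay $\delta$. We show that the owner answers $X_k$ with delay $\delta+1$. Every query stream is possible through a run with flag no. The commands form a query stream for a filling of $x$. All fillings have length $|x|$, so all surviving runs become done at idle number $\delta(|x|)+1$. Until then, waiting earns 1 with certainty.

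Let the first block have length $m$. Up to a common factor, each pair consisting of flag yes and a filling has weight $\frac34 2^{-m}$. All runs with flag no together have weight $\frac14 2^{-m}$. This is the weighting used by Han, Hemaspaandra, and Thierauf (1997) to detect a single witness. If $n$ fillings lie outside $X_{k-1}$, the final posterior probability of flag yes is

$$\frac{3n}{3n+1}.\tag{5}$$

It is zero if $x\notin X_k$ and at least $3/4$ otherwise, as required.

*The world.* Use the counter and tape layers at levels 0 and 1, and the guessing layer at every level from 3 on. At level 2, use Theorem 2 with a machine that behaves like the guessing layer, with the same rewards, but supplies its own answer. It writes the filled string on a tape and decides membership in $X_0$. We pad this computation so that its duration is a polynomially bounded function of $|x|$ alone.

Calculation (5) shows that level 2 answers $X_1$. By induction, level $l$ answers $X_{l-1}$ with delay $\mathrm{poly}(|x|)+l$. The world is strict at all levels with $\kappa=\min\{1/5,1/(3K)\}$.

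For (a), give the tracker the query stream for $x$ up to the time at which the layer is done. An error of $1/3$ cannot confuse the two cases of (5).

For (b), add to the guessing layer an action *send*$(e)$ for each stream symbol $e$. It earns zero and overrides the transition: the layer outputs a blank and sends $e$ as its command. No reachable history contains such an action, so the modeled agents behave as before.

Now let $i$'s actions send the query stream for $x$. Its observations are deterministic, and the other agent's final action is yes exactly when $x\in X_{l-2}$. By Markov's inequality, an average-case tracker identifies that action with probability at least $4/5$.

Both reductions take time polynomial in $|x|+l$, which proves (c). □

**Corollary 2.** *For each fixed $l\ge3$, all robust worlds have polynomial time average-case trackers at level $l$ if and only if* NP $\subseteq$ BPP.

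*Proof.* Necessity follows from Theorem 5(b). Conversely, NP $\subseteq$ BPP puts the polynomial hierarchy in BPP (Zachos, 1988), and Theorem 4 applies. □

The next corollary addresses whether nesting can be folded away.

**Corollary 3.** *Let $l\ge1$. Unless the polynomial hierarchy collapses, worst-case tracking at level $l+1$ in the world of Theorem 5 has no randomized polynomial time reduction to worst-case tracking at level $l$ in any fixed robust world.*

*Proof.* Such a reduction would give $\Sigma^p_l\subseteq\mathrm{BPP}^{\Sigma^p_{l-1}}\subseteq\mathrm P^{\Sigma^p_{l-1}}/\mathrm{poly}$. The relativized theorem of Karp and Lipton (1980) then collapses the hierarchy. □

## 8. Discussion

Nesting is a source of intractability in its own right. It remains when the physical world is fixed, every agent looks one step ahead, and no modeled agent is ever close to indifferent. It also needs no elaborate prior, since the complicated beliefs arise by updating from a known initial state. The boundary that Doshi and Gmytrasiewicz met between levels 1 and 2 is where efficient tracking ends, provided that one-way functions exist.

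The results have several limits. The exponent in Theorem 1 grows with $|S|$, and we have not optimized it. The upper bounds do not cover exact best responses with vanishing margins. The hard worlds are specially constructed and contain zero probabilities, so they do not show that a particular benchmark is hard. For logit agents we proved the level 2 cryptographic bound but not Theorem 5. Extending that theorem would need exponentially small simulation error, whereas Appendix B gives inverse polynomial error.

The construction also suggests where to look for positive results. It depends on the modeled agents retaining evidence indefinitely and on their actions feeding back into the physical state. Restrictions on either feature are natural candidates for recovering efficient filters at deeper levels.

## Appendix A. A Common Initial State

**Proposition 2.** *The strict worlds of Sections 5–7 can be modified so that both agents, at every level, have the same point prior. After one prescribed opening step, the constructions behave as before.*

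*Proof.* Add a start state $s^*$ and actions $e_0,\dots,e_5$. Add enough *dummy* actions that they make up at least 99% of $A$. Define $\mathrm{next}(e_n)=e_{n+1}$ for $n<5$ and $\mathrm{next}(e_5)=e_3$. For every other action $u$, let $\mathrm{next}(u)=e_0$.

At $s^*$, an agent earns 1 if its action is the next of the other's action. At most one agent can do so, since next has no cycle of length one or two. If that agent played $e_n$, the state is drawn from the initial distribution of its copy of $\Lambda_n$, and both agents observe a blank. If neither agent does so, the state becomes stop. In every layer except the counter, a dummy action by the owner also leads to stop. The new actions earn zero outside $s^*$.

At level 0, opening with $e_0$ earns at least $0.99$ and any other opening earns at most $0.01$. After seeing a blank, the agent has two hypotheses. It owns the counter, which had probability at least $0.99$, or the other agent owns the tape layer, which had probability at most $0.01$.

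Under both hypotheses, its later observations other than stop lie in $\{-1,0,1\}$. Each has conditional probability at least $1/20$ under the first hypothesis. Each has conditional probability at most $1/100$ under the second, because a uniformly acting owner must avoid the dummies. The first hypothesis therefore keeps posterior probability at least $0.99$. The second contributes no reward. Lemma 2 consequently holds with margin at least $1/6$.

By induction, an agent at level $k\ge1$ knows the other's opening and plays its next, with margin 1. It is then certain that it owns $\Lambda_k$, and it faces the same answers as before. □

In the modified world, $i$'s level $l$ model is the actual law of play from $s^*$ against a level $l-1$ agent. In particular, Corollary 1 applies to actual play in one finite game.

## Appendix B. Simulation with Logit Agents

**Proposition 3.** *For every machine and rational $\lambda>0$ there is a logit world with parameter $\lambda$ and $H=1$ that has the following property. For any $m$ inputs and any $\eta>0$, one can efficiently construct an action sequence of length polynomial in $m/\eta$ under which the level 2 model simulates $m$ machine steps to within $\eta$ in total variation. The simulated steps occur at predetermined times, and all other observations are blank.*

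*Proof.* Give the tape and machine layers a register that holds an answer. Their old transitions, now called *work steps*, read this register in place of the current answer.

Add two kinds of step, *listen* and *close*, which leave the old part of the state unchanged. In the machine layer, $i$'s action selects the kind of step. A listen or close step outputs a blank and sends its name as the command. In the tape layer, each of these two outputs has probability $\alpha$, regardless of the state and the answer, and sends command $0$. We decrease $\alpha$ so that the probabilities still sum to at most one.

A *block* consists of $q-1$ listen steps and one close step. With constant memory, a layer checks whether all answers in the block are equal and of the type that its register holds. If so, it copies that answer to the register. Agent $i$ schedules $J$ blocks before each work step.

Listen and close steps carry no evidence, so the answering agent's action values are constant throughout these blocks. Its answers are therefore independent and identically distributed. Suppose the correct answer has margin $\kappa$. It then has probability at least $1/|A|$, and it is at least $e^{\lambda\kappa}$ times as likely as any other answer. By considering the last block that sets the register, we find that the register is wrong with probability at most

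$$(1-|A|^{-q})^J+|A|e^{-\lambda\kappa q}.\tag{6}$$

Fix $\kappa=\min\{1/5,1/(4K)\}$. For any $\zeta>0$, we can make (6) at most $\zeta$ with $q=O(\log(1/\zeta))$ and $J$ polynomial in $1/\zeta$. The counter has the required margin by Lemma 2. It remains to check the margin at level 1.

Fix a scheduled output sequence containing $n\le m$ instructions. Weight the hidden paths by their probabilities, dropping the factor $1/K$ and the factor $\alpha$ at each step. Paths whose registers were correct at every work step give each hypothesis in (4) between $(1-\zeta)^m$ and $1$ times its ideal weight $\rho^{|c|}$.

To bound the other paths, give a hypothesis after $n$ work steps the potential

$$\phi_n=\rho^{-|c|}\bigl(1+|F|(m-n)\bigr)\ge1.$$

With a correct register, the transition weight cancels the change in $\rho^{-|c|}$. With a wrong register, their product is at most $\rho^{-2}=25$. In either case, the second factor of $\phi_n$, summed over successors, does not increase. This is because a split adds one hypothesis, preserves the total of $|F|$, and requires $|F|\ge1$.

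The initial weighted potential is $\Phi=K(2m+1)$, so that of the error-free paths is always at most $\Phi$. The weighted potential $E_n$ of the remaining paths satisfies

$$E_{n+1}\le(1+25\zeta)E_n+25\zeta\Phi,\qquad E_0=0.$$

Their total weight is therefore at most $\Phi((1+25\zeta)^m-1)$, which is $O(m^2\zeta)$ when $m\zeta\le1$.

The ideal total weight is at least $K$. Thus the level 1 belief about $(\tau,\gamma)$ is within $O(m^2\zeta)$ of its value in Lemma 3. If $\zeta$ is a sufficiently small constant times $\min\{\eta,1\}/m^2$, the margin is at least $1/(4K)$ for every instruction sequence. Bound (6) then applies to the machine layer, and all its readings are correct except with probability $m\zeta\le\eta$. □

To finish Theorem 3, apply Proposition 3 to the circuit evaluation machine. When two joint laws are within $\eta$, their conditional laws given the observations differ by at most $2\eta$ on average. Changing the law of the observations changes a tracker's expected error by at most $\eta$. A tracker for the logit world therefore predicts each bit of the ideal machine with expected error at most $\epsilon+3\eta$. Taking $\epsilon=\eta=1/(16n)$ gives the same inverter as before.
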